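\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A Sharp Damping Threshold for Passivity and Forced Oscillation Source Location in Resistive-Inductive Classical Power Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chevalier, Vorobev and Turitsyn showed that no constant quadratic energy function makes every component of a lossy classical power system passive. This paper sharpens their theorem to an exact threshold and removes the restriction to quadratic functions. At a fixed forcing frequency $\Omega$, we consider the class of linearized systems whose lines and loads are resistive-inductive with $\arctan(R/X)\le\rho$, and whose classical generators have rotor angles in a window of width $\Theta$ and satisfy $X'\Omega D/E'^2>d$. The threshold is $d^\star=\frac14\tan(\rho/2)\sin(\min\{\Theta,\pi/2\})$. If $d\ge d^\star$, an explicit modification of the Dissipating Energy Flow (DEF) makes the whole class passive and identifies a single forced generator. If $d<d^\star$, no nonzero conserved function of the terminal perturbations, quadratic or otherwise, makes the class passive. Moreover, four stable systems with different sources then give identical steady-state measurements, so no method lacking the damping coefficients is always correct. If arbitrary shunt capacitors or constant power elements are admitted, no nonzero energy function makes the class passive for any $d$.
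\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{} forced oscillation (FO) is normally removed by finding the device that drives it. Operators seldom have an accurate dynamic model during the event, so methods that use only terminal measurements are valuable. The Dissipating Energy Flow (DEF) method~\cite{Chen,Maslennikov} follows a conserved quantity that healthy components are expected to absorb. Resistive elements can produce this quantity, however, and they can make the source look like a sink~\cite{CVTWM}.

The main theorem of Chevalier, Vorobev and Turitsyn~\cite[Thm.~1]{CVT} says that changing the quadratic form does not cure this. No non-singular constant matrices ${\bf M},\Gamma\in\mathbb C^{2\times2}$ satisfy
\begin{equation}\label{eq:PT}
{\bf M}\mathcal Y\Gamma+({\bf M}\mathcal Y\Gamma)^\dagger\succeq0
\end{equation}
for all admittances $\mathcal Y$ of constant power loads, constant impedances and classical generators. The proof uses capacitors, lets the damping vanish, and compares frequencies on both sides of a resonance. It therefore leaves three questions. Can damping compensate for losses at the frequency actually observed? Can a non-quadratic energy function do better? Can a method that is not based on energy do better?

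Related work does not settle these questions. The complex DEF method~\cite{Estevez} compensates for resistance by projecting a complex energy integral on a tilted axis, which gives another quadratic function. Ishizaki et al.~\cite{Ishizaki} prove that the electromagnetic subsystem of a two-axis machine network is equilibrium-independent passive only if the network has no resistance; the mechanical damping lies outside that subsystem. Sufficient stability conditions for lossy grids have been obtained with frequency dependent multipliers~\cite{Vorobev} and under a uniform $R/X$ ratio~\cite{Niehues}. Gholami and Sun~\cite{Gholami} show that lossy swing equations can undergo a Hopf bifurcation even when every machine is damped. Sun~\cite{Sun} characterizes when FO sources are identifiable, assuming the dynamic model is known.

This paper answers all three questions, in the worst case over a class of systems with classical generators and resistive-inductive lines and loads. Let $\rho$ bound $\arctan(R/X)$, let $\Theta$ bound the spread of the rotor angles, and let every generator satisfy $X'\Omega D/E'^2>d$. The answers depend only on whether $d$ reaches
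\begin{equation}\label{eq:dstar}
d^\star=\tfrac14\tan(\rho/2)\,\sin\psi,\qquad\psi=\min\{\Theta,\pi/2\}.
\end{equation}
Our contributions are the following.
\begin{enumerate}
\item For $d\ge d^\star$, we give a closed-form solution of (\ref{eq:PT}) for the class. It identifies a single forced generator in a network of any size.
\item For $d<d^\star$, we show that zero is the only conserved function of the terminal perturbations that makes the class passive. No form or regularity is assumed.
\item For $d<d^\star$, we show that every location method which uses steady-state data and is not given the damping coefficients fails on some stable four-machine system.
\item For the full component list of~\cite{CVT}, we extend their theorem from quadratic to arbitrary energy functions. The extension holds at each single frequency and for every lower bound on damping.
\end{enumerate}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} proves the threshold theorem. Section~\ref{sec:app} turns it into a location procedure, and Section~\ref{sec:test} gives analytical examples. Section~\ref{sec:conc} discusses what remains open.

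\section{Perturbative Model and Problem Statement}\label{sec:model}

We use the linearized framework of~\cite{CVT} at a fixed frequency $\Omega>0$. At a terminal, $v\in\mathbb C^2$ and $i\in\mathbb C^2$ are the phasors of the rectangular voltage and current perturbations, with current counted into the element. We write
\begin{equation}
J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad{\bf M}_0=-jJ,\qquad q=Ji.
\end{equation}
The matrix $J$ represents multiplication of a power flow phasor by $j$. The rotated current $q$ obeys Kirchhoff's current law (KCL), and we use it in place of $i$. The DEF into an element is $\re\{v^\dagger{\bf M}_0i\}=\im\{v^\dagger q\}$~\cite{CVT}. The identity matrix is $I$.

\subsection{Component Admittances}

A nonzero impedance $R+jX$ with $R,X\ge0$ has \emph{loss angle} $\theta=\arctan(R/X)\in[0,\pi/2]$. If $v$ is the voltage across it, then
\begin{equation}\label{eq:line}
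q=y\,e^{\theta J}v,\qquad y=1/|R+jX|.
\end{equation}

A classical generator is a voltage $E'e^{j\delta}$ behind a reactance $X'$, with $M\ddot\delta+D\dot\delta=P_m-P_e$. Let $V_r+jV_i$ be its terminal voltage and put
\begin{equation*}
u=\begin{bmatrix}-\sin\delta\\ \cos\delta\end{bmatrix},\qquad K=\frac{E'}{X'}(V_r\cos\delta+V_i\sin\delta).
\end{equation*}
Since $P_e=(E'/X')(V_r\sin\delta-V_i\cos\delta)$, linearization gives $\Delta P_e=K\Delta\delta-(E'/X')u^\top v$. In terms of the phasor $a$ of $E'\Delta\delta$, an unforced generator therefore satisfies
\begin{gather}
X'q=v-au,\qquad u^\top v=\zeta a,\label{eq:gen}\\
\zeta=\frac{X'}{E'^2}\left(K-M\Omega^2+j\Omega D\right).\nonumber
\end{gather}
Eliminating $a$ gives the admittance used in~\cite{CVT}:
\begin{equation}\label{eq:Yg}
J\mathcal Y_g=\frac1{X'}\left(I-\frac{uu^\top}{\zeta}\right).
\end{equation}
We call $\im\zeta=X'\Omega D/E'^2$ the \emph{damping number}.

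\begin{definition}
Let $0<\rho\le\pi/2$, $0<\Theta\le2\pi$ and $d\ge0$. The class $\cC=\cC(\rho,\Theta,d)$ consists of
\begin{itemize}
\item all series and shunt impedances (\ref{eq:line}) with $0\le\theta\le\rho$;
\item all generators (\ref{eq:gen}) with $|\delta|\le\Theta/2$ and $\im\zeta>d$.
\end{itemize}
The remaining parameters, including $y$, $X'$, $\re\zeta$ and the sign of $P_m$, are unrestricted. We write $\tau=\tan(\rho/2)$.
\end{definition}

\subsection{General Energy Functions}

A flow can be traced through a network only if it sums to zero at a bus whenever the currents do. This is equivalent to additivity in the current, which is all that we assume.

\begin{definition}
An \textbf{energy function} is any map $W:\mathbb C^2\times\mathbb C^2\to\mathbb R$ with $W(v,q+q')=W(v,q)+W(v,q')$. A shunt element absorbs $W(v,q)$. A line carrying $q$ from a bus at voltage $v_1$ to a bus at voltage $v_2$ absorbs $W(v_1,q)-W(v_2,q)$. An element is \textbf{passive} if it absorbs a non-negative amount in every state allowed by its equations.
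\end{definition}

The map $W$ may be tuned to $\Omega$, $\rho$, $\Theta$ and $d$. Suppose an external current $q_0$ enters a network at a bus with voltage $v_0$. Applying additivity and KCL at every bus gives
\begin{equation}\label{eq:balance}
W(v_0,q_0)=\sum_{\text{elements}}(\text{absorbed energy}).
\end{equation}
Hence a one-port built from passive elements is passive. In a network with no external current, the sum is zero.

\subsection{Source Locators}

We call an equilibrium \emph{stable} if all its eigenvalues have negative real part, apart from the simple zero due to a common rotation of all angles.

\begin{definition}
An \textbf{event} is a connected system of elements of $\cC$, at a stable equilibrium, in which exactly one generator carries an additional nonzero current of frequency $\Omega$. A \textbf{locator} is any rule that names a generator when given the topology, the equilibrium, all parameters except the coefficients $D$, and the steady-state phasors $(v,q)$ at all terminals.
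\end{definition}

A sinusoidal perturbation of $P_m$ with phasor $f\ne0$ is one such source. It adds $X'f/E'$ to $u^\top v$ in the second equation of (\ref{eq:gen}), and hence adds $-fu/(E'\zeta)$ to $q$.

\section{Threshold Analysis}\label{sec:main}

We first construct a transformation that works above the threshold. We then construct a network that oscillates freely below it, and draw both impossibility results from that network.

\subsection{An Optimal Passivity Transformation}

With $\psi$ from (\ref{eq:dstar}), define
\begin{subequations}\label{eq:U}
\begin{gather}
h=\begin{bmatrix}\cos(\psi/2)\\ j\sin(\psi/2)\end{bmatrix},\qquad\beta=2\arctan\frac{\tau}{\sin\psi},\\
U=I+(e^{j\beta}-1)hh^\dagger,\qquad W^\star(v,q)=\im\{v^\dagger Uq\}.
\end{gather}
\end{subequations}
Here $0<\beta<\pi$ and $U$ is unitary. Thus $W^\star$ is the DEF computed after one component of the current has been advanced in phase by $\beta$.

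\begin{lemma}\label{lem:suff}
Under $W^\star$, every impedance with $0\le\theta\le\rho$ is passive. Every generator with $|\delta|\le\Theta/2$ satisfies
\begin{equation}\label{eq:margin}
X'W^\star(v,q)\ge(\im\zeta-d^\star)|a|^2 .
\end{equation}
If also $\im\zeta>d^\star$, then $W^\star(v,q)>0$ whenever $v\ne0$.
\end{lemma}
\begin{proof}
Let $g=[\sin(\psi/2),\,-j\cos(\psi/2)]^\top$, $S=\sin\psi$, $C=\cos\psi$ and $t=\tan(\beta/2)=\tau/S$. In the orthonormal basis $(g,h)$,
\begin{equation*}
U=\begin{bmatrix}1&0\\0&e^{j\beta}\end{bmatrix},\qquad{\bf M}_0=\begin{bmatrix}S&C\\C&-S\end{bmatrix}.
\end{equation*}
We have $e^{\theta J}=\cos\theta\,I+j\sin\theta\,{\bf M}_0$. An impedance with voltage $v$ across it therefore absorbs $y\,v^\dagger H(\theta)v$, where $H(\theta)$ is Hermitian and, in this basis,
\begin{gather*}
H_{11}=S\sin\theta,\qquad H_{12}=\tfrac12C(1+e^{-j\beta})\sin\theta,\\
H_{22}=\cos\theta\sin\beta-S\sin\theta\cos\beta.
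\end{gather*}
Using $St=\tau$ and $S^2+C^2=1$, we find
\begin{align*}
\det H(\theta)&=\cos^2\tfrac\beta2\,\sin\theta\left[2\tau\cos\theta-(1-\tau^2)\sin\theta\right]\\
&=(1+\tau^2)\cos^2\tfrac\beta2\,\sin\theta\,\sin(\rho-\theta).
\end{align*}
For $0<\theta\le\rho$ the determinant is non-negative and $H_{11}>0$. Also $H(0)={\rm diag}(0,\sin\beta)$. Hence $H(\theta)\succeq0$ on $[0,\rho]$.

For a generator, (\ref{eq:gen}) gives $X'\im\{v^\dagger q\}=|a|^2\im\zeta$. With $x=h^\dagger v$ and $w=h^\dagger u$,
\begin{align*}
X'W^\star&=|a|^2\im\zeta+\im\{(e^{j\beta}-1)\,x^*(x-aw)\}\\
&\ge|a|^2\im\zeta+|x|^2\sin\beta-2|x||a||w|\sin\tfrac\beta2\\
&\ge|a|^2\left(\im\zeta-\tfrac t2|w|^2\right),
\end{align*}
where the last step minimizes over $|x|$. Next,
\begin{equation*}
|w|^2=\tfrac12(1-C\cos2\delta)\le\tfrac12S^2,
\end{equation*}
because either $C=0$, or $\psi=\Theta$ and $\cos2\delta\ge C>0$. Since $tS^2/4=d^\star$, this proves (\ref{eq:margin}).

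Strict positivity follows if $a\ne0$. If $a=0$ and $v\ne0$, then $u^\top v=0$, so $v$ is a nonzero multiple of the real vector $Ju$. No nonzero real vector is orthogonal to $h$, so $X'W^\star=|x|^2\sin\beta>0$.
\end{proof}

\subsection{A Critical Four-Machine Ring}

Fix $0<\vartheta<\pi/2$ and put $\kappa=\frac14\tau\sin\vartheta$. The following network is the symmetric lattice of classical circuit theory, with a machine at each node.

\begin{definition}
The ring $\mathcal R_\vartheta$ has four buses. Each has a generator with $E'=X'=1$ and $\Omega D=\kappa$. Lines 1--2 and 3--4 have $y=\frac12$ and $\theta=\rho$. Lines 2--3 and 4--1 have $y=\frac12$ and $\theta=0$. The powers $P_m$ are chosen so that $\delta_1=\delta_3=\vartheta/2$, $\delta_2=\delta_4=-\vartheta/2$ is an equilibrium. The inertias are set by $m_k:=M_k\Omega^2=K_k-\frac12$, so that every $\zeta_k=\frac12+j\kappa$.
\end{definition}

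Machines 2 and 4 receive power and may be viewed as importing areas. Let $L$ be the Jacobian of the four electrical powers with respect to the rotor angles, after the bus voltages are eliminated. With time measured in units of $1/\Omega$, the eigenvalues of the ring are the roots of $\det P(s)$, where
\begin{equation}
P(s)=s^2{\rm diag}(m_k)+\kappa sI+L.
\end{equation}

\begin{lemma}\label{lem:ring}
The inertias of $\mathcal R_\vartheta$ are positive, and:
\begin{itemize}
\item[$(a)$] $\det P$ has simple roots at $0$ and $\pm j$, and its other roots have negative real part.
\item[$(b)$] The vector $a^\circ=[1,j,-1,-j]^\top$ satisfies $P(j)a^\circ=0$ and $a^{\circ\dagger}P(j)=0$.
\item[$(c)$] In the free oscillation with rotor phasors $a^\circ$, the bus voltages $v_1^\circ$ and $v_2^\circ$ form a basis of $\mathbb C^2$.
\end{itemize}
\end{lemma}
\begin{proof}
The ring is invariant under the exchange $1\leftrightarrow3$, $2\leftrightarrow4$. So $P$ splits orthogonally into an even block $P_+$ and an odd block $P_-$.

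\emph{Even block.} Suppose $\delta_1=\delta_3$ and $\delta_2=\delta_4$, and let $E_k=e^{j\delta_k}$. KCL for the power flow phasors at bus 1 reads
\begin{equation*}
V_1-E_1+\tfrac12(1+e^{j\rho})(V_1-V_2)=0,
\end{equation*}
and bus 2 is symmetric. Hence $2V_1=(1+p)E_1+(1-p)E_2$, and likewise for $V_2$, where
\begin{equation*}
p=p_r-jp_i=\frac1{2+e^{j\rho}}=\frac{2+\cos\rho-j\sin\rho}{5+4\cos\rho}.
\end{equation*}
Put
\begin{equation*}
c=\tfrac12(1-p_r)\cos\vartheta>0,\quad\eta=\tfrac12p_i\sin\vartheta,\quad c_{1,2}=c\pm\eta.
\end{equation*}
From $K_k=\re\{E_kV_k^*\}$ and $P_{e,k}=\im\{E_kV_k^*\}$ we obtain
\begin{equation*}
m_k=\frac{p_r}2+c_k\ \ (k=1,2),\qquad L_+=\begin{bmatrix}c_1&-c_1\\-c_2&c_2\end{bmatrix}.
\end{equation*}
The inertias are positive because $p_r>p_i$. With $m=m_1+m_2$,
\begin{multline*}
\det P_+(s)=s\big[m_1m_2s^3+\kappa ms^2\\+(\kappa^2+m_1c_2+m_2c_1)s+2\kappa c\big].
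\end{multline*}
By the Routh--Hurwitz test, a cubic $\sum b_ns^n$ with $b_3,b_2,b_0>0$ has all its roots in the open left half plane if $b_2b_1>b_3b_0$. Using $m_1-m_2=2\eta$, we compute
\begin{equation*}
b_2b_1-b_3b_0=\kappa\left[m(\kappa^2-2\eta^2)+c\,(m_1^2+m_2^2)\right].
\end{equation*}
This is positive, since $\kappa=\sin\rho\sin\vartheta/(4+4\cos\rho)>2\eta>0$.

\emph{Odd block.} Suppose $a_3=-a_1$ and $a_4=-a_2$, and let $e_k=a_ku_k$. The linearized KCL equation at bus 1 is
\begin{equation*}
v_1-e_1+\tfrac12e^{\rho J}(v_1-v_2)+\tfrac12(v_1+v_2)=0,
\end{equation*}
and bus 2 is symmetric. Since $(I+e^{\rho J})^{-1}=\frac12(I-\tau J)$,
\begin{subequations}\label{eq:odd}
\begin{align}
v_1+v_2&=\tfrac12(e_1+e_2),\\
v_1-v_2&=\tfrac12(I-\tau J)(e_1-e_2).
\end{align}
\end{subequations}
As $u_1^\top Ju_2=\sin\vartheta$, it follows that $u_1^\top v_1=\frac12a_1+\kappa a_2$ and $u_2^\top v_2=\frac12a_2-\kappa a_1$. Because $(La)_k=K_ka_k-u_k^\top v_k$,
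\begin{equation*}
P_-(s)=\begin{bmatrix}m_1(s^2+1)+\kappa s&-\kappa\\ \kappa&m_2(s^2+1)+\kappa s\end{bmatrix}.
\end{equation*}
Its determinant is
\begin{equation*}
(s^2+1)\left[m_1m_2(s^2+1)+\kappa ms+\kappa^2\right].
\end{equation*}
The second factor is a quadratic with positive coefficients, which completes $(a)$. Direct multiplication gives $P_-(j)[1,j]^\top=0$ and $[1,-j]P_-(j)=0$, which is $(b)$.

For $(c)$, the form $x^\dagger{\bf M}_0x$ equals $\pm2\sin\vartheta$ at $x=u_1\pm ju_2$. Also $(I-\tau J)^\dagger{\bf M}_0(I-\tau J)=(1+\tau^2){\bf M}_0$. By (\ref{eq:odd}), the form is positive at $v_1^\circ+v_2^\circ$ and negative at $v_1^\circ-v_2^\circ$. These two vectors are therefore linearly independent.
\end{proof}

\subsection{Energy Functions and Locators Below the Threshold}

Throughout this subsection, $d<d^\star$. We fix $\vartheta\in(0,\psi)$ with $\kappa>d$. Every element of $\mathcal R_\vartheta$ then belongs to $\cC$, and this remains true when the $\zeta_k$ are changed slightly. The next proof uses this freedom to make two rings deliver a prescribed voltage and a small current in almost any direction.

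\begin{lemma}\label{lem:zero}
If $d<d^\star$ and an energy function $W$ makes every element of $\cC$ passive, then $W\equiv0$.
\end{lemma}
\begin{proof}
Fix $v\in\mathbb C^2$. Call $q$ \emph{regular} if $2v+q$ is a multiple of neither $v_1^\circ$ nor $v_2^\circ$, and fix a regular $q$.

Take two copies of the ring and a new bus 0 at voltage $v$. Join bus 0 to bus 1 of the first copy and to bus 2 of the second, using lines with $\theta=0$ and $y=\mu$. Prescribe the rotor phasors $z_1a^\circ$ and $z_2a^\circ$ in the two copies. For the moment, impose only the first equation of (\ref{eq:gen}).

KCL at the eight ring buses is a linear system for their voltages. The Hermitian part of its matrix is at least $I$, because $e^{\theta J}$ has Hermitian part $\cos\theta\,I\succeq0$. The solution is therefore unique, linear in $(v,z_1,z_2)$ and continuous in $\mu\ge0$.

Let $w_1,w_2$ be the voltages of the two neighbors of bus 0. The external current entering bus 0 is $\mu(2v-w_1-w_2)$. It equals $-\mu q$ if
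\begin{equation}\label{eq:match}
w_1+w_2=2v+q.
\end{equation}
At $\mu=0$ the left side is $z_1v_1^\circ+z_2v_2^\circ$. By Lemma~\ref{lem:ring}$(c)$, equation (\ref{eq:match}) has a unique solution $(z_1,z_2)$ for small $\mu$, and it is continuous in $\mu$. Since $q$ is regular, both $z_1$ and $z_2$ have nonzero limits as $\mu\to0$.

Now define $\zeta_k=u_k^\top v_k/a_k$ for each of the eight machines, so that the second equation of (\ref{eq:gen}) also holds. As $\mu\to0$, each $\zeta_k$ tends to $\frac12+j\kappa$. For small $\mu>0$ we thus have a valid state of a network of elements of $\cC$. By (\ref{eq:balance}), $W(v,-\mu q)\ge0$. Taking $\mu=1/n$ for a large integer $n$, additivity gives
\begin{equation*}
W(v,q)=-nW(v,-q/n)\le0.
\end{equation*}

The vectors that are not regular lie on two complex affine lines, so every vector is a sum of two regular ones. Hence $W(v,\cdot)\le0$ everywhere. An additive function is odd, so $W(v,\cdot)=0$.
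\end{proof}

The next proof feeds a recorded signal back in as a forcing term. Sun and Wang~\cite{SunWang} use such a replay to compare different source models at one interface. Here it serves to move the source between machines.

\begin{lemma}\label{lem:four}
If $d<d^\star$, there are four events on the same four-bus network that give a locator identical data. In event $k$, the source is a sinusoidal perturbation of $P_m$ at machine $k$.
\end{lemma}
\begin{proof}
Let $\Sigma_k$ be the ring with $\Omega D_k$ raised to $\kappa+\epsilon$. This adds $\epsilon s$ to entry $(k,k)$ of $P(s)$. The root at $0$ does not move. By Lemma~\ref{lem:ring}$(b)$, the simple root at $j$ moves with velocity
\begin{equation}\label{eq:shift}
\left.\frac{{\rm d}s}{{\rm d}\epsilon}\right|_{\epsilon=0}=-\frac{j|a_k^\circ|^2}{a^{\circ\dagger}P'(j)a^\circ}=-\frac{j}{4(\kappa+jm)}.
\end{equation}
Its real part is $-m/(4\kappa^2+4m^2)<0$, and the root at $-j$ is its conjugate. By Lemma~\ref{lem:ring}$(a)$, all four systems are stable for small $\epsilon>0$.

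Force machine $k$ of $\Sigma_k$ with the phasor $f=j\epsilon a_k^\circ\ne0$. Since $P(j)a^\circ=0$, the unique steady-state rotor response at the forcing frequency is $a^\circ$, whatever the value of $k$. The rotor phasors determine all voltages and currents. The equilibrium and all parameters other than the $D_k$ are also common to the four systems.
\end{proof}

\subsection{The Threshold Theorem}

\begin{theorem}\label{thm:main}
Fix $\Omega>0$, $0<\rho\le\pi/2$, $0<\Theta\le2\pi$ and $d\ge0$. For the class $\cC(\rho,\Theta,d)$, the following are equivalent.
\begin{itemize}
\item[$(a)$] $d\ge\frac14\tan(\rho/2)\sin(\min\{\Theta,\pi/2\})$.
\item[$(b)$] Some non-singular ${\bf M},\Gamma$ satisfy (\ref{eq:PT}) for every admittance in the class.
\item[$(c)$] Some energy function $W\not\equiv0$ makes every element of the class passive.
\item[$(d)$] Some locator names the source in every event.
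\end{itemize}
When they hold, one may take ${\bf M}=U{\bf M}_0$ and $\Gamma=I$. The source is then the unique generator with $(v,q)\ne0$ and $W^\star(v,q)\le0$.
\end{theorem}
\begin{proof}
Since $W^\star=\re\{v^\dagger U{\bf M}_0i\}$, Lemma~\ref{lem:suff} gives $(a)\Rightarrow(b)$. For $(b)\Rightarrow(c)$, take $W=\re\{(\Gamma^{-1}v)^\dagger{\bf M}i\}$. Lemma~\ref{lem:zero} gives $(c)\Rightarrow(a)$, and Lemma~\ref{lem:four} gives $(d)\Rightarrow(a)$.

Finally, assume $(a)$ and consider an event. By Lemma~\ref{lem:suff}, an unforced generator has either $(v,q)=0$ or $W^\star>0$. At the source $(v,q)\ne0$, because the additional current is nonzero. All other elements are passive and the absorbed energies sum to zero, so the source has $W^\star\le0$. This proves $(d)$ and the last assertion.
\end{proof}

The component list of~\cite{CVT} also contains shunt capacitors and the constant power admittances, which are taken there to be all real symmetric matrices of zero trace. Adding either family rules out passivity at every damping level.

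\begin{corollary}\label{cor:full}
Let $\Omega,\rho,\Theta,d$ be as in Theorem~\ref{thm:main}, with $d$ arbitrarily large. Suppose an energy function $W$ makes $\cC(\rho,\Theta,d)$ passive, together with either all shunt capacitors or all constant power admittances. Then $W\equiv0$.
\end{corollary}
\begin{proof}
A capacitor of susceptance $B$ has $q=-Bv$. Place one with $B=b/X'$, $0<b<1$, in parallel with a generator. By (\ref{eq:Yg}), the pair acts as a generator with the same $\delta$ and with
\begin{equation}\label{eq:thev}
X'\mapsto X'/(1-b),\qquad\zeta\mapsto(1-b)\zeta.
\end{equation}
Every generator of $\cC(\rho,\Theta,0)$ arises in this way from one of $\cC(\rho,\Theta,d)$, by taking $b$ close to $1$. If capacitors are passive, then so is $\cC(\rho,\Theta,0)$, and Lemma~\ref{lem:zero} applies.

Suppose instead that the constant power admittances are passive. Let $T=J\,{\rm diag}(1,-1)$, so that $T^2=I$. Connect each of the two constant power elements $q=\pm Tv/(2X)$ to a common bus through its own reactance $X$. The resulting passive one-port has
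\begin{equation*}
q=\tfrac1X\,T\left[(2I+T)^{-1}-(2I-T)^{-1}\right]v=-\tfrac2{3X}\,v.
\end{equation*}
This is a capacitor of arbitrary size, so the first case applies.
\end{proof}

Theorem~1 of~\cite{CVT} follows by taking $W=\re\{(\Gamma^{-1}v)^\dagger{\bf M}i\}$.

\begin{remark}
Below the threshold, even a randomized locator errs with probability at least $3/4$ on one of the events of Lemma~\ref{lem:four}. Appendix~\ref{app:nl} shows that the ambiguity persists in the nonlinear swing equations under suitable periodic forcing, so measuring harmonics does not remove it.
\end{remark}

\section{Practical Applications of the Threshold}\label{sec:app}

\subsection{Source Location Above the Threshold}

Algorithm~\ref{alg} restates the locator of Theorem~\ref{thm:main}. It needs generator terminal phasors and bounds on the loss angles, rotor angles and damping numbers. It does not need the topology, the line impedances or the inertias.

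\begin{algorithm}
\caption{Source location for the class $\cC$}\label{alg}
\eIf{every damping number is known to exceed $d^\star$}{
refer all angles to the center of the rotor angle window\;
extract $(v,i)$ at frequency $\Omega$ for each generator\;
compute $W^\star=\re\{v^\dagger U{\bf M}_0i\}$ from (\ref{eq:U})\;
return the generator with $(v,i)\ne0$, $W^\star\le0$\;
}{the bounds alone cannot guarantee location\;}
\end{algorithm}

Damping numbers increase with $\Omega$, so the same matrix $U$ serves at all higher frequencies. If the rotor angles are unknown, one takes $\psi=\pi/2$. Then $\beta=\rho$, the matrix $U$ commutes with rotations, and no angle reference is needed.

\subsection{Networks with Limited Capacitance}

The locator uses only the passivity of the network as a whole. This allows line charging and capacitor banks, provided the network remains sufficiently inductive.

\begin{corollary}
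Consider a constant impedance network whose Kron reduced admittance at the generator buses is $G-jB$, with $G$ and $B$ real symmetric. Suppose that $G\succeq0$ and $B\succeq G\cot\rho$, and that the generators belong to $\cC(\rho,\Theta,d^\star)$. Then Algorithm~\ref{alg} identifies a single forced generator.
\end{corollary}
\begin{proof}
Put $B_0=B-G\cot\rho$ and $B_1=G/\sin\rho$. Both are positive semidefinite, and $j(G-jB)=B_0+e^{j\rho}B_1$. The energy absorbed by the network is the Hermitian form of $B_0\otimes H(0)+B_1\otimes H(\rho)\succeq0$. The last paragraph of the proof of Theorem~\ref{thm:main} now applies.
\end{proof}

For capacitors at generator terminals, the threshold is again exact.

\begin{corollary}
Let $0\le b<1$, and allow each generator in an event to have a terminal capacitor of susceptance at most $b/X'$. A locator that is correct in all such events exists if and only if $(1-b)d\ge d^\star$.
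\end{corollary}
\begin{proof}
If the inequality holds, treat each generator and its capacitor as one element. By (\ref{eq:thev}), its damping number exceeds $d^\star$, and Theorem~\ref{thm:main} applies.

Otherwise, use Lemma~\ref{lem:four} with $(1-b)d$ in place of $d$. Replace each machine by one with $E'=X'=1-b$, the same $M$ and $D$, and a capacitor of susceptance $b/X'$. The total terminal current and $P_e$ are unchanged as functions of the bus voltage and rotor angle. The four events therefore remain stable and indistinguishable, and their damping numbers now exceed $d$.
\end{proof}

\section{Analytical Test Results}\label{sec:test}

\subsection{Size of the Threshold}

Table~\ref{tab} evaluates (\ref{eq:dstar}). For comparison, consider a 60~Hz machine with $X'=0.3$, $E'=1$ and a damping of 2 per unit power per unit speed, so that $D=2/377$. At 1~Hz its damping number is $0.010$. This suffices for $R/X\le0.15$ and $\Theta=30^\circ$. The bound $\rho$ also applies to impedance loads, so loads near unity power factor require much more damping.

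\begin{table}[h]
\caption{Values of the Threshold $d^\star$}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Largest $R/X$&$\Theta=10^\circ$&$\Theta=30^\circ$&$\Theta\ge90^\circ$\\
\hline\hline
0.06&0.0013&0.0037&0.0075\\
0.15&0.0032&0.0093&0.0186\\
1&0.0180&0.0518&0.1036\\
$\infty$&0.0434&0.1250&0.2500\\
\hline
\end{tabular}
\end{table}

\subsection{An Event in Which the DEF Sign Test Fails}

Let $\Theta<\pi/2$ and take the ring $\mathcal R_\Theta$, for which $\kappa=d^\star$. Raise all four damping numbers to $d^\star+\epsilon$. Summing (\ref{eq:shift}) over $k$ shows that the system is stable for small $\epsilon>0$. Force machine 1 with the phasor $f$.

By Lemma~\ref{lem:ring}, zero is a simple eigenvalue of $P(j)$ with spectral projector $a^\circ a^{\circ\dagger}/4$. Inverting $P(j)+j\epsilon I$ therefore gives $f/a_1=4j\epsilon+O(\epsilon^2)$. The DEF into the source is
\begin{equation*}
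|a_1|^2\im\{\zeta_1-f/a_1\}=|a_1|^2\left(d^\star-3\epsilon+O(\epsilon^2)\right),
\end{equation*}
which is positive for small $\epsilon$. The DEF thus reports all four machines as sinks. By Theorem~\ref{thm:main}, the sign of $W^\star$ singles out machine 1.

\section{Conclusion and Future Work}\label{sec:conc}

For classical generators on resistive-inductive networks, the inequality $d\ge d^\star$ decides whether a passivity transformation exists. It also decides whether any nonzero energy function makes the class passive, and whether a forced generator can always be located from steady-state data without its damping being known. In this worst-case sense, the quadratic function $W^\star$ is optimal among all methods.

The negative results concern the whole class. A particular system below the threshold may still permit location, especially if transients are recorded or the damping is known. The positive results do not cover constant power loads or voltage regulators. Finding the exact threshold for a bounded amount of constant power load, or for higher order machine models, is left for future work.

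\appendices
\section{}\label{app:nl}

We extend Lemma~\ref{lem:four} to the nonlinear model. The argument follows the implicit function approach to Hopf bifurcation~\cite{CR}.

\begin{proposition}
Let $d<d^\star$. There are four nonlinear classical systems in $\cC$, differing only in their damping and sharing a stable equilibrium, with the following property. Under a suitable $2\pi/\Omega$-periodic perturbation of $P_m$ at machine $k$ of system $k$, all four have a common oscillating solution. This solution is periodic and locally exponentially attracting in the angle differences and speeds.
\end{proposition}
\begin{proof}
Take $\mathcal R_\vartheta$ and $\epsilon$ from Lemma~\ref{lem:four}, and measure time in units of $1/\Omega$. Let $F(x)$ be the change in the electrical powers due to rotor displacements $x\in\mathbb R^4$. It is analytic, satisfies $F'(0)=L$, and is invariant under shifts along ${\bf1}=[1,1,1,1]^\top$. With $x_0=\re\{a^\circ e^{jt}\}$, we seek a $2\pi$-periodic solution $x=A(x_0+w)$ of
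\begin{equation}\label{eq:nl}
{\rm diag}(m_k+\mu)\,\ddot x+(\kappa+\nu)\dot x+F(x)=A\xi{\bf1}.
\end{equation}
After division by $A$, this is a smooth equation in the real numbers $A,\mu,\nu,\xi$ and in $w$, taken in the periodic Sobolev space $H^2$, with values in $L^2$. It holds when all five vanish.

The derivative in $w$ at this point acts on the $n$th harmonic as $P(jn)$. For $|n|\ge2$, this matrix is invertible by Lemma~\ref{lem:ring}, with inverse $O(n^{-2})$. The kernel is therefore spanned by ${\bf1}$, $x_0$ and $\dot x_0$. The range consists of the functions whose mean is annihilated by $[c_2,c_1,c_2,c_1]$ and whose first harmonic is annihilated by $a^{\circ\dagger}$.

The derivatives in $\mu,\nu,\xi$ are $-x_0$, $\dot x_0$ and $-{\bf1}$. They span a complement of the range, since $c_1+c_2>0$ and $a^{\circ\dagger}a^\circ\ne0$. Restrict $w$ to a complement of the kernel. The implicit function theorem then solves (\ref{eq:nl}) for small $A$, with $(\mu,\nu,\xi,w)\to0$ as $A\to0$.

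The function $\hat x=x-A\xi t\,{\bf1}/(\kappa+\nu)$ solves (\ref{eq:nl}) with zero right side. It remains a solution if we add $\epsilon$ to the damping of machine $k$ and apply the periodic forcing $\epsilon\,{\rm d}\hat x_k/{\rm d}t$ there. As $A\to0$, the linearizations at the equilibrium and along $\hat x$ both tend to that of the stable system $\Sigma_k$. For small $A\ne0$, the stability claims follow from continuity of eigenvalues and Floquet multipliers. The voltages and currents are functions of $\hat x$, so they agree in the four systems.
\end{proof}

\end{document}
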